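# Large entries and the breakdown of the Ginibre deviation regimes in random matrices with a Gaussian component

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N_r$ be the number of eigenvalues of an $N\times N$ matrix in the centred disk of radius $r<1$. In the complex Ginibre ensemble, a deviation $x$ of $N_r$ follows an intermediate rate function for $x\asymp\sqrt N$ and a cubic law for $\sqrt N\ll x\ll N$. We ask how far these laws can extend to other i.i.d. entries. For entries with a Gaussian component of fixed variance, we prove an explicit lower bound on the probability of a depletion $\sqrt{N\ln N}\ll x\ll N$. In this class, the intermediate regime is absent for power tails of index $2<\alpha<3$. The cubic law fails beyond $\sqrt{N\ln N}$ for every power tail, and beyond $N^{1/2+\alpha/4}$ for tails $e^{-v^\alpha}$ with $\alpha<2$. For a Ginibre matrix to which $O(x)$ large entries are added on average, we find the exact depletion rate for $\sqrt N\lesssim x\ll N/\ln N$. In this $N$-dependent family the bound is attained and the exponents above are sharp. A fourth, essentially linear, regime appears on the depleted side only.

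## I. INTRODUCTION

The eigenvalues of a large non-Hermitian random matrix are spread much more evenly than independent points. The reference model is the complex Ginibre matrix $G$, whose entries are independent centred complex Gaussians with $\mathbb E|G_{ij}|^2=1/N$. Fix $0<r<1$ and let $N_r$ count the eigenvalues with $|z|\le r$. Its typical fluctuations are Gaussian with variance $r\sqrt{N/\pi}$, and deviations of order $N$ have a cost of order $N^2$ [2].

Lacroix-A-Chez-Toine *et al.* [1] found the regime that joins these two. It is described by
$$
\chi(\mu)=\int_0^\infty \ln\Big[1+\sinh^2\!\frac\mu2\;\mathrm{erfc}(s)\,\mathrm{erfc}(-s)\Big]ds,\qquad \Psi_I(v)=\sup_\mu\,[\mu v-\chi(\mu)].\tag{1}
$$
For $\sqrt N\lesssim x\ll N$,
$$
\ln\mathbb P\big(\pm(N_r-Nr^2)\ge x\big)\sim-J(x),\qquad J(x)=\sqrt{2N}\,r\,\Psi_I\Big(\frac{x}{\sqrt{2N}\,r}\Big).\tag{2}
$$
The function $\Psi_I$ is quadratic at the origin and behaves as $|v|^3/3$ at infinity. Thus $J(x)\sim x^3/(6r^2N)$ for $x\gg\sqrt N$, which is the cubic law of Jancovici, Lebowitz and Manificat [3]. Rigorous refinements are given in [4, 5].

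Part of this picture is universal. Up to normalisation, the same cumulants occur in the symplectic and real Ginibre ensembles [6, 7]. Cipolloni, Erdős and Kolupaiev [8] recently proved the perimeter law $\mathrm{Var}\,N_r\sim r\sqrt{N/\pi}$ for complex i.i.d. entries with all moments finite and a mild density bound.

Can Eq. (2) be extended in the same way? We show that it cannot, and we locate the obstruction. Fix $t\in(0,1]$ and consider
$$
X=\sqrt t\,G+Y.\tag{3}
$$
Here $Y$ is independent of $G$, and the $\sqrt N\,Y_{ij}$ are i.i.d. copies of a complex variable $\xi_N$. We assume:

**(H)** $\xi_N\to\xi$ in $L^2$, where $\mathbb E\xi=0$ and $\mathbb E|\xi|^2=1-t$.

This includes every fixed centred entry law of unit variance with a Gaussian component. For a threshold $T=T_N$ bounded away from zero, put
$$
\lambda=N^2\,\mathbb P(T\le|Y_{11}|\le N),\qquad f_r(T)=\frac{T^2r^2}{1+T^2(1-r^2)},\qquad h(v)=(1+v)\ln(1+v)-v.\tag{4}
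$$
The mechanism is that a typical entry of size $T$ expels $f_r(T)$ eigenvalues from the disk, and the number of such entries is nearly Poisson with mean $\lambda$.

**Theorem 1.** *Assume (H) and $\lambda>0$, and let $m_N$ be a median of $N_r$. If $\sqrt{N\ln N}\ll x\ll N$, then*
$$
\ln\mathbb P(N_r\le m_N-x)\ \ge\ -(1+o(1))\,\lambda\,h\Big(\frac{x}{\lambda f_r(T)}\Big).\tag{5}
$$
*If $\lambda\gg\ln^2N$, then for each fixed $r'\in(r,1)$ there is $c>0$ such that, for large $N$,*
$$
\int_r^{r'}\mathrm{Var}(N_\rho)\,d\rho\ \ge\ c\lambda.\tag{6}
$$

Take a fixed law $\xi$ and $T=1$. Since $h(v)\le v\ln(1+v)$, Eq. (5) gives
$$
-\ln\mathbb P(N_r\le m_N-x)\ \lesssim\
\begin{cases}
x^2N^{\alpha/2-2}, & \mathbb P(|\xi|>v)\asymp v^{-\alpha},\ \ 2<\alpha<3,\\
x\ln N, & \mathbb P(|\xi|>v)\asymp v^{-\alpha},\ \ \alpha>2,\\
xN^{\alpha/2}, & -\ln\mathbb P(|\xi|>v)\asymp v^{\alpha},\ \ 0<\alpha<2.
\end{cases}\tag{7}
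$$

- In the first case, taking $x=\sqrt N\ln N$ shows that every depletion of order $\sqrt N$ costs $o(\sqrt N)$. The intermediate regime is lost. By Eq. (6), the perimeter law also fails on average over the radius.
- In the second case, the cubic law fails for $x\gg\sqrt{N\ln N}$, however large $\alpha$ is.
- In the third case, it fails for $x\gg N^{1/2+\alpha/4}$. This case includes laws covered by [8].

No other centring avoids these conclusions, because a law such as (2) forces its centre to lie within $o(x)$ of the median.

The next result shows that the bound (5) cannot be improved in general. Write $f=f_r(\infty)=r^2/(1-r^2)$.

**Theorem 2.** *Let $X=G+Y$, where $Y$ is independent of $G$ and has i.i.d. entries that are either zero or of modulus in $[T,N]$, with $T\to\infty$. Suppose that $\sqrt N\lesssim x\ll N/\ln N$ and $0<\lambda=O(x)$. Then*
$$
\ln\mathbb P(N_r\le Nr^2-f\lambda-x)\sim-I(x),\qquad I(x)=\min_{0\le y\le x}\Big[J(y)+\lambda h\Big(\frac{x-y}{f\lambda}\Big)\Big].\tag{8}
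$$
*If moreover $\lambda=o(x)$, then*
$$
\ln\mathbb P(N_r\ge Nr^2+x)\sim-J(x).\tag{9}
$$

At $x\asymp\sqrt N$, the rate function of [1] survives if $\lambda=o(\sqrt N)$. It is replaced by a strictly smaller one on the depleted side if $\lambda\asymp\sqrt N$. For $x\gg\sqrt N$ and $\lambda=o(x)$, the minimisation gives
$$
I(x)\sim\frac1{6r^2N}\times
\begin{cases}x^3,&x\le x_c,\\ x_c^2\,(3x-2x_c),&x\ge x_c,\end{cases}
\qquad x_c=\sqrt{2(1-r^2)N\ln(x/\lambda)}.\tag{10}
$$
The second line is a fourth regime, which by Eq. (9) has no counterpart for overcrowding. For $x\gg x_c$ it agrees with Eq. (5), including the constant.

For example, let $\xi_N=\zeta\,\mathbf 1\{\sqrt N\ln N\le|\zeta|\le N^{3/2}\}$ for a fixed $\zeta\in L^2$. Then (H) holds with $t=1$. If $\zeta$ has a power tail of index $\alpha\ge3$, the intermediate law holds. For $\alpha>3$, the cubic law holds exactly up to $x\sim\sqrt{(\alpha-3)(1-r^2)N\ln N}$. For the tail $e^{-v^\alpha}$ it holds up to $N^{1/2+\alpha/4+o(1)}$. All three thresholds read off from Eq. (7) are therefore sharp, at the level of exponents, in this family.

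The linear regime also occurs for entry laws that do not depend on $N$.

**Theorem 3.** *Assume (H) with $t<1$ and $\xi_N=\xi$. Let $\mathrm{Re}\,\xi$ and $\mathrm{Im}\,\xi$ be i.i.d. and symmetric, with $\mathbb P(|\mathrm{Re}\,\xi|>v)=e^{-bv^\alpha}$ and $0<\alpha\le1$. If $N^{2/3+\alpha/6}\ln N\le x\ll N$, then*
$$
-\ln\mathbb P(N_r\le m_N-x)\asymp xN^{\alpha/2}.
$$

The idea that a few large entries can dominate spectral fluctuations comes from the Hermitian theory. Bordenave and Caputo [9] found the speed $N^{1+\alpha/2}$ for the spectral measure of Wigner matrices with stretched exponential tails. Benaych-Georges and Maltsev [10] found the variance $N^{2-\alpha/2}$ for their smooth linear statistics under power tails. The concentration argument for Theorem 3 is in the spirit of Augeri [11]. To our knowledge, the competition between this mechanism and the law (2) has not been studied.

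Section II gives estimates at finite $N$ for a deterministic source. Section III proves Theorem 1, and Section IV proves Theorems 2 and 3. We conclude in Section V. Three computations are left to the appendices.

## II. RESULTS FOR FINITE $N$

In this section $Y$ is deterministic. Constants may depend on $t$ and on fixed radii and exponents, but never on $Y$.

### A. The logarithmic potential

A bar denotes the average over the circle $|z|=r$, regarded as a function of $u=\ln r^2$. If $z_1,\dots,z_N$ are the eigenvalues of $X$, Jensen's formula gives
$$
U(r):=\overline{\ln|\det(X-z)|^2}=\sum_i\ln\max(|z_i|^2,r^2).\tag{11}
$$
Thus $U$ is convex in $u$, with slope $N_r$. We compare it with the average of
$$
\Phi_Y(z)=\sup_{s>0}\Big[L_Y(z,s)-\frac{Ns}t\Big],\qquad L_Y(z,s)=\ln\det\big[(Y-z)^*(Y-z)+s\big].\tag{12}
$$
This is the potential predicted by free probability [12].

**Lemma 1.** *Fix $M$ and $r_0>0$. If $N\ge2$, $\|Y\|\le N^M$, $r_0\le r\le1$ and $q\in[-N/4,N/4]$, then*
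$$
\Big|\ln\mathbb E\,e^{q(U(r)-\overline\Phi_Y(r))}\Big|\le C(1+q^2)\ln N.\tag{13}
$$

The proof is in Appendix A.

### B. Dependence on the source

Let $B=Y-z$, $P=(BB^*+s)^{-1}$, $Q=(B^*B+s)^{-1}$ and $R=B^*P$. Then $L_Y=\ln\det\mathcal M$, where
$$
\mathcal M=\begin{pmatrix}\sqrt s&B\\-B^*&\sqrt s\end{pmatrix},\qquad
\mathcal M^{-1}=\begin{pmatrix}\sqrt s\,P&-R^*\\R&\sqrt s\,Q\end{pmatrix},\qquad\|\mathcal M^{-1}\|\le s^{-1/2}.\tag{14}
$$
Fix $r_*<1$ larger than all radii under consideration, and put $s_0(z)=t^2(1-|z|^2)$. With $P$ and $Q$ evaluated at $s=s_0(z)$, define
$$
\varepsilon(Y)=\sup_{|z|\le r_*}\frac1N\sum_i\big(|P_{ii}-1/t|+|Q_{ii}-1/t|\big).
$$
We use the metric
$$
\mathrm{dist}(Y,Y')=\inf\{\mathrm{rank}\,D_1+\|D_2\|_1:\ Y'-Y=D_1+D_2\},
$$
where $\|\cdot\|_1$ is the trace norm.

**Lemma 2.** *Let $\mathrm{dist}(Y,Y')\le k$ and $|z|\le r_*$.*

*(a) For $s$ bounded away from zero, the derivatives in $(z,s)$ of orders one to three are $O(N)$ for $L_Y$ and $O(k)$ for $L_{Y'}-L_Y$. Also $\varepsilon(Y')-\varepsilon(Y)=O(k/N)$.*

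*(b) There is $\varepsilon_0>0$ such that the following holds when $\varepsilon(Y),\varepsilon(Y')\le\varepsilon\le\varepsilon_0$. The Hessian of $\Phi_Y$ is $O(N)$, the gradient and Hessian of $\Phi_{Y'}-\Phi_Y$ are $O(k)$, and*
$$
(\Phi_{Y'}-\Phi_Y)(z)=(L_{Y'}-L_Y)(z,s_0(z))+O(k\varepsilon).\tag{15}
$$

*Proof.* The matrix $\mathcal M$ is affine in $(\mathrm{Re}\,z,\mathrm{Im}\,z,\sqrt s)$. The derivatives of $L_Y$ are therefore traces of products of $\mathcal M^{-1}$ and bounded matrices independent of $Y$. By the resolvent identity, $\mathcal M^{-1}$ changes by $O(k)$ in trace norm when $Y$ is replaced by $Y'$. This proves (a).

The function $L_Y$ is concave in $s$, and $\partial_sL_Y=\mathrm{Tr}\,Q=N/t+O(N\varepsilon)$ at $s_0$. In a fixed neighbourhood of $s_0$,
$$
-\partial_s^2L_Y=\mathrm{Tr}\,Q^2\ge(\mathrm{Tr}\,Q)^2/N\ge cN.
$$
Hence the maximiser $s_Y(z)$ in Eq. (12) is smooth, with $s_Y=s_0+O(\varepsilon)$ and $s_{Y'}-s_Y=O(k/N)$. At the maximiser,
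$$
\nabla\Phi=\nabla_zL,\qquad \nabla^2\Phi=\nabla_z^2L-\frac{\nabla_z\partial_sL\otimes\nabla_z\partial_sL}{\partial_s^2L},
$$
so the derivative bounds follow from (a). Finally, $\Phi_{Y'}-\Phi_Y$ lies between the values of $L_{Y'}-L_Y$ at $s_Y$ and at $s_{Y'}$. This gives Eq. (15). ∎

Set $n_r(Y)=d\overline\Phi_Y/du$. Suppose that $\varepsilon(Y)\le\varepsilon_0$ and $\|Y\|\le N^M$. By convexity of $U$, for small $\ell>0$,
$$
|N_r-n_r(Y)|\le CN\ell+\frac2\ell\max_{u,\,u\pm\ell}|U-\overline\Phi_Y|.
$$
Choose $\ell=cx/N$, and apply Markov's inequality to Eq. (13) with $q=\pm c'x^2/(N\ln N)$. For $\sqrt{N\ln N}\ll x\ll N$ this gives
$$
\mathbb P\big(|N_r-n_r(Y)|\ge x\big)\le\exp\Big(-\frac{c\,x^4}{N^2\ln N}\Big).\tag{16}
$$

We also need the effect of one entry. Adding $a$ to $Y_{ij}$ changes $\mathcal M$ by a matrix of rank two. By Eq. (14) and the matrix determinant lemma, $L_Y$ changes by exactly
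$$
\ln\big(|1+aR_{ji}|^2+|a|^2sP_{ii}Q_{jj}\big).\tag{17}
$$

### C. A source of low rank

In this subsection $t=1$, so that $\varepsilon(0)=0$ and $L_0(z,s_0(z))=0$. For $|z|<1$, define
$$
\varphi_Y(z)=L_Y(z,s_0(z))=\ln\det(1+Y^*Y-zY^*-\bar zY),\qquad d_r(Y)=-\frac{d\overline\varphi_Y}{du}.\tag{18}
$$
Call a nonzero entry *isolated* if it is off the diagonal and shares no index with any other nonzero entry.

**Lemma 3.** *One has $0\le d_r(Y)\le f\,\mathrm{rank}\,Y$. If all nonzero entries $a_1,\dots,a_k$ of $Y$ are isolated, then $d_r(Y)=\sum_lf_r(|a_l|)$.*

*Proof.* The matrix in Eq. (18) is positive definite and affine in $(\mathrm{Re}\,z,\mathrm{Im}\,z)$. So $\varphi_Y$ is concave, and $d_r\ge0$.

Let $k=\mathrm{rank}\,Y$. In a suitable orthonormal basis, $Y=\begin{pmatrix}A&0\\D&0\end{pmatrix}$ with $A$ of size $k\times k$. A Schur complement gives
$$
\varphi_Y=\ln\det\big[(1-\bar zA)^*(1-\bar zA)+(1-|z|^2)(A^*A+D^*D)\big].
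$$
It follows that
$$
\varphi_Y-k\ln(1-|z|^2)=\ln\det\Big[A^*A+D^*D+\sum_{n\ge0}|z|^{2n}(1-\bar zA)^*(1-\bar zA)\Big].
$$
By the Cauchy–Binet formula, this determinant is a sum of squared moduli of antiholomorphic functions. Its logarithm is subharmonic, so its circular average increases with $r$. This is the bound $d_r\le fk$.

For isolated entries, $A=0$ and $D^*D=\mathrm{diag}(|a_l|^2)$, which gives the last assertion. ∎

To pass from smooth statistics to the sharp count, we use a comparison. Let $\gamma_j$ be a Gamma variable of shape $j$. For a bounded, compactly supported function $g$ on $[0,\infty)$, put
$$
\Lambda_Y(g)=\ln\mathbb E\,e^{\sum_ig(|z_i|)},\qquad\Lambda_\infty(g)=\sum_{j\ge1}\ln\mathbb E\,e^{g(\sqrt{\gamma_j/N})}.\tag{19}
$$
By Kostlan's theorem [13], $\Lambda_0(g)$ is the same sum restricted to $j\le N$. Hence $\Lambda_\infty(g)-\Lambda_0(g)=O(e^{-cN})$ if $g$ is supported in $[0,r_*]$ and $|g|\le cN$, with $c$ small.

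**Lemma 4.** *The difference $\Lambda_\infty(g)-\Lambda_Y(g)$ is nondecreasing in $g$.*

*Proof.* The argument is an exclusion principle, reminiscent of the incompressibility of Laughlin states [14].

The Schur decomposition $X=V(\mathrm{diag}(z)+\text{strictly upper part})V^*$ has Jacobian $\prod_{i<j}|z_i-z_j|^2$. The Gaussian weight depends on $z$ only through $e^{-N\sum_i|z_i-(V^*YV)_{ii}|^2}$. After tilting by $e^{\sum g}$, the eigenvalue law is therefore a mixture of densities proportional to
$$
|\Psi(z_1,\dots,z_N)|^2\prod_iw(z_i),\qquad w(z)=e^{g(|z|)-N|z|^2}.
$$
Here $\Psi$ is entire and vanishes whenever two coordinates coincide.

The entire functions in $L^2(w)$ have a reproducing kernel $\mathcal K$, with
$$
\mathcal K(z,z)=\sum_{j\ge0}\frac{|z|^{2j}}{\int|\zeta|^{2j}w(\zeta)\,d^2\zeta}.
$$
Let $\Pi_i$ be the orthogonal projection onto $\mathcal K(\cdot,z)$ in the $i$th variable. For $i\ne j$ we have $\Pi_i\Pi_j\Psi=0$. The vectors $\Pi_i\Psi$ are thus orthogonal, and $\sum_i\|\Pi_i\Psi\|^2\le\|\Psi\|^2$.

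The density of $z_i$ at $z$ is $\mathcal K(z,z)w(z)\|\Pi_i\Psi\|^2/\|\Psi\|^2$. So the tilted mean density of eigenvalues is at most $\mathcal K(z,z)w(z)$. Integrating these two densities against a radial $g_1\ge0$ gives the derivatives of $\Lambda_Y$ and $\Lambda_\infty$ at $g$ in the direction $g_1$. ∎

**Proposition 5.** *For every $\delta>0$ there are $c,C>0$ with the following property. If $\|Y\|\le N^2$, $k=\mathrm{rank}\,Y\le cN$ and $|\mu|\le cN$, then*
$$
\Big|\ln\frac{\mathbb E\,e^{-\mu N_r(G+Y)}}{\mathbb E\,e^{-\mu N_r(G)}}-\mu\,d_r(Y)\Big|\le\delta|\mu|k+C(1+\mu^2)\ln N.\tag{20}
$$

*Proof.* Take $r_1<r_2$, one of which equals $r$, with $\ell=\ln(r_2^2/r_1^2)$ small. Let $g$ equal $1$ on $[0,r_1]$, vanish beyond $r_2$, and be linear in $u$ in between. Then $\sum_ig(|z_i|)=[U(r_2)-U(r_1)]/\ell$.

Lemma 1 and the Cauchy–Schwarz inequality bound $\Lambda_Y(\pm\mu g)$ from above. The inequality $\mathbb Ee^{Z}\,\mathbb Ee^{-Z}\ge1$ turns these into lower bounds, so
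$$
\Lambda_Y(-\mu g)=-\frac\mu\ell\big[\overline\Phi_Y(r_2)-\overline\Phi_Y(r_1)\big]+O_\ell\big((1+\mu^2)\ln N\big).
$$
By Lemma 2, $\Phi_Y-\Phi_0=\varphi_Y+O(k^2/N)$, and the second derivatives of $\varphi_Y$ are $O(k)$. Therefore
$$
(\Lambda_Y-\Lambda_0)(-\mu g)=\mu d_r(Y)+O(|\mu|k\ell)+O_\ell\Big(\frac{|\mu|k^2}N+(1+\mu^2)\ln N\Big).
$$
The indicator of $[0,r]$ lies between the two possible choices of $g$. Lemma 4 transfers the estimate to it, up to $O(e^{-cN})$. Now choose first $\ell$ and then $c$ small. ∎

## III. THE LIMIT OF LARGE $N$

We return to random $Y$ and assume (H). Appendix B shows that $\varepsilon(Y)\to0$ in probability. Uniform integrability of $|\xi_N|^2$ gives $\lambda=o(N)$.

### A. Planting large entries

Let $1\ll k\ll N$. Construct $Y'$ by selecting each entry of $Y$ independently with probability $k/N^2$. Each selected entry is replaced by a fresh copy of $Y_{11}$, conditioned on $T\le|Y_{11}|\le N$. Put $X'=\sqrt t\,G+Y'$.

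Fix $r'\in(r,1)$ and let $\ell=\ln(r'^2/r^2)$. We claim that, with probability tending to one,
$$
(\overline\Phi_{Y'}-\overline\Phi_Y)(r')-(\overline\Phi_{Y'}-\overline\Phi_Y)(r)\le-k\ell f_r(T)+o(k).\tag{21}
$$

To prove this, condition on $Y$ and on the number of selected entries. We may assume that this number is $(1+o(1))k$, that $\varepsilon(Y)=o(1)$, and that $\sum|Y_{ij}|^2\le N^{5/4}$. Make the replacements one at a time, in random order. Every intermediate matrix has norm at most $N^2$, and has $\varepsilon=o(1)$ by Lemma 2(a).

Consider one step, and the points $z=re^{i\theta}$ and $z'=r'e^{i\theta}$. The position $(i,j)$ is uniform among $(1-o(1))N^2$ possibilities, and $\sum_{i,j}|R_{ji}|^2=O(N)$ by Eq. (14). With probability $1-o(1)$, uniformly in $\theta$ and in the step, we thus have at both points
$$
Y_{ij}=o(1),\qquad R_{ji}=o(1),\qquad P_{ii}=\tfrac1t+o(1),\qquad Q_{jj}=\tfrac1t+o(1).
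$$
On this event the increment $a$ satisfies $|a|\ge T-o(1)$. At $s=s_0(z)$, the change (17) equals $\ln(1+|a|^2(1-|z|^2))+o(1)$, uniformly in $a$. The change at $z'$ minus the change at $z$ is therefore
$$
-\int_r^{r'}f_\rho(|a|)\,\frac{2\,d\rho}\rho+o(1)\le-\ell f_r(T)+o(1).
$$

Off this event, the same difference is $O(1)$ by Lemma 2(a). The positive part of its excess over $-\ell f_r(T)$ thus has mean $o(1)$. Sum over the steps, average over $\theta$, and use Markov's inequality and Eq. (15). This proves Eq. (21).

Next we compute the cost of planting. Let $K$ count the entries with modulus in $[T,N]$, and put $p=\lambda/N^2$ and $p'=p+(1-p)k/N^2$. The log-likelihood ratio of the law of $Y'$ to that of $Y$ is
$$
\mathcal L=K\ln\frac{p'}p+(N^2-K)\ln\frac{1-p'}{1-p}.
$$
Under the law of $Y'$, the variable $K$ is binomial with parameters $N^2$ and $p'$. Hence
$$
\mathbb E'\mathcal L\le\lambda h(k/\lambda)+o(1),\qquad\mathrm{Var}'\mathcal L\le C(\lambda+k)\ln^2(1+k/\lambda).\tag{22}
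$$

### B. Regime of typical fluctuations

Take $k=\sqrt\lambda/4\gg\ln N$. Since $h(v)\le v^2/2$, Eq. (22) and Pinsker's inequality show that the laws of $X$ and $X'$ are within $1/8+o(1)$ in total variation.

Let $W=U(r')-U(r)=\int_r^{r'}2N_\rho\,d\rho/\rho$, and let $w_0$ be a median of $W(X)$. By Lemma 1 with $q=\pm1$ and Eq. (21), $W(X')\le W(X)-ck$ with probability tending to one. For large $N$ it follows that
$$
\mathbb P(W(X)\le w_0-ck)\ge\tfrac14,\qquad\mathbb P(W(X)\ge w_0)\ge\tfrac12.
$$
Thus $\mathrm{Var}\,W\ge c^2k^2/8$. Since $\mathrm{Var}\,W\le C\int_r^{r'}\mathrm{Var}(N_\rho)\,d\rho$, this proves Eq. (6).

### C. Regime of larger deviations

Fix $\delta>0$ and take $k=(1+\delta)x/f_r(T)$. By Lemma 2(b), the left side of Eq. (21) equals $\ell\,[n_r(Y')-n_r(Y)]+O(k\ell^2)$. Since $\ell$ is arbitrarily small,
$$
n_r(Y')\le n_r(Y)-(1+\delta/2)x
$$
with probability tending to one. Apply Eq. (16) to both matrices, with $\delta x/4$ in place of $x$. We obtain $N_r(X')\le N_r(X)-x$ with probability tending to one, and so
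$$
\mathbb P\big(N_r(X')\le m_N-x\big)\ge\tfrac12-o(1).
$$

We have $\lambda h(k/\lambda)\ge\frac k2\ln(1+k/\lambda)$ and $k\gg\sqrt{\lambda+k}$. Hence $\lambda h(k/\lambda)\to\infty$. By Eq. (22) and Chebyshev's inequality, $\mathcal L\le(1+\delta)\lambda h(k/\lambda)$ with probability tending to one under the planted law. Undoing the change of measure gives
$$
\mathbb P(N_r(X)\le m_N-x)\ge\tfrac13\,e^{-(1+\delta)\lambda h(k/\lambda)}.
$$
Finally, $h((1+\delta)v)\le(1+\delta)^2h(v)$. Letting $\delta\to0$ proves Eq. (5) and completes the proof of Theorem 1. ∎

## IV. MATCHING UPPER BOUNDS

### A. A Ginibre matrix with rare large entries

We work under the assumptions of Theorem 2. Put
$$
Z=Nr^2-d_r(Y)-N_r.
$$
Uniformly over $Y$ of rank $O(x)$ with $\|Y\|\le N^2$, and over $y\asymp x$, we claim that
$$
\ln\mathbb P(\pm Z\ge y\mid Y)\sim-J(y).\tag{23}
$$

It suffices to treat an arbitrary sequence of such matrices along which $x/\sqrt N$ has a limit in $(0,\infty]$. Take $\mu=\theta x^2/N$ with $\theta$ fixed. The error in Eq. (20) is $o(x^3/N)$, because $\delta$ is arbitrary and $x\ll N/\ln N$. Together with Appendix C, this gives
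$$
\ln\mathbb E[e^{\mu Z}\mid Y]=\sqrt{2N}\,r\,\chi(\mu)+o(x^3/N).
$$
After division by $x^3/N$, the right side converges to a finite differentiable function of $\theta\in\mathbb R$. When $x\gg\sqrt N$, the limit is $\frac23\sqrt2\,r|\theta|^{3/2}$. Under these conditions, the Gärtner–Ellis theorem [15] gives a large deviation principle for $Z/x$ at speed $x^3/N$, with the Legendre transform of the limit as rate function. This is Eq. (23).

Let $K$ be the number of nonzero entries of $Y$. Put $V=f(K-\lambda)$ and $H(w)=\lambda h(w/(f\lambda))$. The Chernoff bound gives $\mathbb P(V\ge w)\le e^{-H(w)}$ for $w\ge0$.

The function $\Psi_I$ is convex and comparable to $v^2+|v|^3$, so $v\Psi_I'(v)\le\Psi_I(2v)\le\beta\Psi_I(v)$ for some $\beta\ge2$. Consequently,
$$
F(cv)\le c^\beta F(v)\qquad\text{for }c\ge1\text{ and }F\in\{J,H,I\}.\tag{24}
$$
Also $I(x)\ge\min\{J(x/2),H(x/2)\}\gtrsim\sqrt N$.

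*Upper bound in Eq. (8).* By Lemma 3, the event in Eq. (8) implies $Z+V\ge x$. Let $\delta=1/n$ with $n$ an integer. The event $V\ge(1-\delta)x$ has probability at most $e^{-I((1-\delta)x)}$.

Otherwise, $\max(V,0)\in[j\delta x,(j+1)\delta x)$ for some $0\le j\le n-2$. Then $K=O(x)$ and $Z\ge(1-(j+1)\delta)x$. By Eq. (23), this case has probability at most
$$
\exp\big[-H(j\delta x)-(1-o(1))J\big((1-(j+1)\delta)x\big)\big]\le e^{-(1-o(1))I((1-\delta)x)}.
$$
Sum over $j$, use Eq. (24), and let $n\to\infty$.

*Lower bound in Eq. (8).* Given $K=O(x)$, the positions of the nonzero entries are uniform. The mean number that are not isolated is $O(K^2/N)=o(x)$. Deleting them changes $d_r$ by at most a constant times their number, by Lemma 2(a). Since $T\to\infty$, Lemma 3 gives
$$
d_r(Y)=fK-o(x)\quad\text{with conditional probability }1-o(1).\tag{25}
$$

Let $y$ be the minimiser in Eq. (8), let $w=x-y$, and fix $0<\delta<1/4$. Define
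$$
y'=(1+4\delta)\,y\,\mathbf 1\{y\ge\delta x\},\qquad w'=(1+4\delta)\,w\,\mathbf 1\{w\ge\delta x\}.
$$
Then $y'+w'\ge(1+2\delta)x$ and $J(y')+H(w')\le(1+4\delta)^\beta I(x)$. The event in Eq. (8) holds whenever
$$
|V-w'|\le\delta x/2,\qquad d_r(Y)\ge fK-\delta x/2,\qquad Z\ge y'-\delta x.
$$

The first condition has probability $1-o(1)$ if $w'=0$, since $\mathrm{Var}\,V=O(x)$. If $w'>0$, Stirling's formula at $K=\lceil\lambda+w'/f\rceil$ bounds its probability below by $e^{-(1+o(1))H(w')}$. The second condition then holds with high probability, by Eq. (25). By Eq. (23), the third has conditional probability $1-o(1)$ if $y'=0$, and at least $e^{-(1+o(1))J(y')}$ otherwise. Multiplying these bounds and letting $\delta\to0$ proves Eq. (8).

The same estimates show that $m_N=Nr^2-f\lambda+o(x)$. The centrings in Eqs. (5) and (8) therefore agree.

*Overcrowding.* For $\mu\ge0$ and every $Y$, Lemma 4 gives $\Lambda_Y(\mu\mathbf 1_{[0,r]})\le\Lambda_\infty(\mu\mathbf 1_{[0,r]})$. The Chernoff bound and Appendix C give the upper bound in Eq. (9). If $\lambda=o(x)$, then $K$ and $d_r(Y)$ are $o(x)$ with high probability, and Eq. (23) gives the lower bound. This proves Theorem 2. ∎

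To obtain Eq. (10), note that $J(y)\sim y^3/(6r^2N)$ and $H(w)\sim(w/f)\ln(x/\lambda)$, uniformly on $[\delta x,x]$. By Eq. (24), rounding a part smaller than $\delta x$ down to zero increases the cost by at most a factor $1+O(\delta)$. The two marginal costs are equal at $y=x_c$, so the optimal choice is $y=\min(x,x_c)$.

### B. A fixed entry law

We prove Theorem 3. The lower bound on the probability is the third line of Eq. (7).

For the upper bound we use Talagrand's inequality in the form given in [16]. Let $\nu$ be a product of measures $\frac12e^{-|w|}dw$, and let $B_1,B_2$ be the unit balls of $\ell^1,\ell^2$. For every Borel set $S$ and every $v>0$,
$$
\nu\big(S+6\sqrt v\,B_2+9vB_1\big)\ge1-e^{-v}/\nu(S).
$$

Write the $2N^2$ real coordinates of $Y$ as $N^{-1/2}\,\mathrm{sgn}(w)|w/b|^{1/\alpha}$, with the $w$'s distributed according to $\nu$. Let $S$ be the set on which
$$
\max|w|\le3\ln N,\qquad\varepsilon(Y)\le\varepsilon_0/2,\qquad n_r(Y)\ge m_N-x/4.
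$$
Equation (16) gives $\nu(S)\ge1/3$ for large $N$.

A point of the enlarged set differs from a point of $S$ by $e'+e''$, where $\|e'\|_\infty\le1$, $\|e'\|_2\le6\sqrt v$ and $\|e''\|_1\le45v$. The shift $e'$ changes $Y$ by at most $\sqrt v\,(\ln N)^C$ in trace norm. A coordinate $e$ of $e''$ moves $Y$ by a distance at most
$$
C\min\Big\{1,\frac{(\ln N)^{1/\alpha-1}|e|+|e|^{1/\alpha}}{\sqrt N}\Big\}\le C'|e|N^{-\alpha/2}.
$$

Take $v=cxN^{\alpha/2}$. The total distance is then at most $Ccx+o(x)$. For small $c$, Lemma 2 shows that $\varepsilon(Y)\le\varepsilon_0$ and $n_r(Y)\ge m_N-x/2$ throughout the enlarged set. The norm of $Y$ is polynomially bounded there. By Eq. (16),
$$
\mathbb P(N_r\le m_N-x)\le3e^{-cxN^{\alpha/2}}+e^{-c'x^4/(N^2\ln N)}.
$$
The first term dominates when $x\ge N^{2/3+\alpha/6}\ln N$. ∎

## V. CONCLUSIONS AND OUTLOOK

A disk can be depleted by pushing eigenvalues across its boundary, at the cost computed in [1]. It can also be depleted by creating large entries, each of which removes up to $r^2/(1-r^2)$ eigenvalues from a Ginibre disk. For matrices with a Gaussian component, the second route limits the range of the law (2) in terms of the tail of a single entry. In particular, the hypotheses under which the variance is universal [8] do not suffice for the whole cubic regime.

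Several questions remain. We have not shown that Eq. (2) holds below the thresholds for a fixed non-Gaussian law: their sharpness is proved only in the family of Theorem 2. Theorem 3 gives the order of the cost in part of the linear regime, without its constant. The variance bound (6) is averaged over the radius. Finally, we expect Theorem 1 to hold without a Gaussian component, but a proof would need a substitute for Lemma 1.

## Appendix A: Moments of the determinant

We prove Lemma 1. Multiply $X$ and $z$ by $\sqrt{N/t}$, which shifts $U$ and $\Phi_Y$ by the same constant. The noise becomes a matrix $\Gamma$ of standard complex Gaussians, and $\Phi_Y(z)$ becomes $F(Y-z)$. Here, for an $n\times n$ matrix $B$,
$$
F(B)=\sup_{s>0}\,[\ln\det(B^*B+s)-s]\ge-1.
$$
The supremum may be restricted to $s\le n$.

It suffices to bound the expectation in Eq. (13) from above for both signs of $q$, since $\mathbb Ee^{Z}\,\mathbb Ee^{-Z}\ge1$. By Hölder's inequality, we need only treat $q=m$ and $q=-m(1-1/N)$ for integers $1\le m\le N$.

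*Positive moments.* We use the known duality (see [17])
$$
\mathbb E|\det(B+\Gamma)|^{2m}=\mathbb E\prod_{a=1}^m\det(B^*B+s_a).\tag{A1}
$$
The $s_a$ are the eigenvalues of $S^*S$, where $S$ is an $m\times m$ standard complex Gaussian matrix.

To check it, let $b_j$ be the eigenvalues of $B^*B$, and consider the polynomial $\mathcal D(B,S)=\prod_{j,a}(b_j+s_a)$. The operator $\Delta_B=\sum\partial_{B_{ij}}\partial_{\bar B_{ij}}$ has radial part $\sum_j\big[b_j\partial_j^2+\partial_j+\sum_{l\ne j}\frac{2b_j}{b_j-b_l}\partial_j\big]$. Hence
$$
\frac{\Delta_B\mathcal D}{\mathcal D}=\sum_{j,a}\frac1{b_j+s_a}+\sum_{j,\,a\ne a'}\frac{b_j}{(b_j+s_a)(b_j+s_{a'})}+\sum_{a,\,j\ne l}\frac{s_a}{(b_j+s_a)(b_l+s_a)}.
$$
This is symmetric under $b\leftrightarrow s$, so $e^{\Delta_B}\mathcal D=e^{\Delta_S}\mathcal D$. Setting $S=0$ gives Eq. (A1).

The joint density of the $s_a$ is at most
$$
\prod_{a<a'}(s_a-s_{a'})^2\,e^{-\sum_as_a}\le\prod_a(1+s_a)^{2m}e^{-s_a}.
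$$
Moreover, $e^{-s}\det(B^*B+s)\le e^{F(B)-(s-2N)_+/2}$, because the logarithmic derivative of the left side is at most $N/s-1$. So (A1) is at most $N^{Cm^2}e^{mF(B)}$. Jensen's inequality on the circle gives the bound for $q=m$.

*Negative moments.* Put $\tau=1/N$ and let $\kappa\ge N^2$. Let $m\le n\le N$, and let $X=Y+\Gamma$ be $n\times n$ with $\|Y\|\le\kappa$. Take points $w_1,\dots,w_m$ with $|w_j|\le\kappa$ and mutual distances at least $1/\kappa$. We prove by induction on $m$ that
$$
\mathbb E\Big[\mathbf 1_{\|X\|\le2\kappa}\prod_{j}|\det(X-w_j)|^{-2(1-\tau)}\Big]\le\kappa^{C_0m^2}\prod_je^{-F(Y-w_j)}.\tag{A2}
$$
The case $m=0$ is trivial. In the induction step, $C$ is an absolute constant independent of $C_0$.

Let $\sigma$ be the smallest singular value among all the $X-w_j$, attained by $W=X-w_i$. For $\zeta\in\mathbb C^n$ write $v=\zeta/|\zeta|$, and call $\zeta$ *good* if $|Wv|\le\sqrt n\,\sigma$.

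Let $g$ be a standard Gaussian vector, and let $e$ be a left singular vector of $W$ for $\sigma$. Then $W^{-1}g$ is good whenever $|e^*g|^2\ge|g|^2/n$. This event has probability at least $1/3$ and is independent of $|g|$. The substitution $g=W\zeta$ and Jensen's inequality give
$$
\int_{\rm good}\frac{e^{-|W\zeta|^2}}{(1+|\zeta|^2)^{\tau}}\frac{d\zeta}{\pi^n}\ \ge\ \frac{(1+n/\sigma^2)^{-\tau}}{3\,|\det W|^{2}}\ \ge\ \kappa^{-C}|\det W|^{-2(1-\tau)}.
$$
The last step uses $|\det W|\le\sigma(3\kappa)^{n-1}$.

Let $X_v$ be the compression of $X$ to $v^\perp$. For $j\ne i$, Cramer's rule gives
$$
\frac{\det(X_v-w_j)}{\det(X-w_j)}=v^*(X-w_j)^{-1}v=\frac{v^*(X-w_j)^{-1}Wv-1}{w_j-w_i}.
$$
For good $\zeta$ this has modulus at most $\kappa(1+\sqrt n)$, by the minimality of $\sigma$. The random variable in Eq. (A2) is therefore at most
$$
\kappa^{Cm}\sum_i\int\frac{e^{-|(X-w_i)\zeta|^2}}{(1+|\zeta|^2)^\tau}\,\mathbf 1_{\|X_v\|\le2\kappa}\prod_{j\ne i}|\det(X_v-w_j)|^{-2(1-\tau)}\frac{d\zeta}{\pi^n}.
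$$

For fixed $\zeta$, the matrix $X_v=Y_v+\Gamma_v$ is independent of $X\zeta$, so the induction hypothesis applies to it. Singular values interlace as $\sigma_l(B_v)\ge\sigma_{l+2}(B)$. Comparing $s+1$ for $B_v$ with $s$ for $B$ gives $F(B_v)\ge F(B)-C\ln\kappa$ whenever $\|B\|\le2\kappa$.

It remains to integrate the first factor. With $B=Y-w_i$,
$$
\mathbb E\,e^{-|(B+\Gamma)\zeta|^2}=(1+|\zeta|^2)^{-n}e^{-|B\zeta|^2/(1+|\zeta|^2)}.
$$
Substitute $\psi=\zeta/\sqrt{1+|\zeta|^2}$. For every $s>0$, the remaining integral is
$$
\int_{|\psi|<1}(1-|\psi|^2)^{\tau-1}e^{-|B\psi|^2}\frac{d\psi}{\pi^n}\le\frac n\tau\int_{|\psi|<1}e^{-|B\psi|^2}\frac{d\psi}{\pi^n}\le\frac n\tau\,\frac{e^s}{\det(B^*B+s)}.
$$
The first inequality is Chebyshev's integral inequality on each ray: the weight increases and has mean at most $n/\tau$, while the Gaussian decreases. The second uses $\mathbf 1_{|\psi|<1}\le e^{s(1-|\psi|^2)}$. Optimising over $s$ gives $N^2e^{-F(B)}$, which closes the induction for large $C_0$.

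Now take $n=N$, let $\kappa$ be a sufficiently large power of $N$, and place the $w_j$ at equal spacings on the circle. Average over their rotations, using Jensen's inequality and $F\ge-1$. Equation (A2) gives
$$
\mathbb E\big[\mathbf 1_{\|X\|\le2\kappa}\,e^{-m(1-\tau)(U-\overline\Phi_Y)}\big]\le N^{Cm^2}.
$$
The complementary event has probability at most $2^{N^2}e^{-\kappa^2/2}$. Its contribution is $O(1)$, because Eq. (11) gives $\overline\Phi_Y-U\le CN\ln N$ deterministically. ∎

## Appendix B: The diagonal of the resolvent

We show that (H) implies $\varepsilon(Y)\to0$ in probability, by the standard Schur complement argument [18]. The entries of $\mathcal M^{-1}$ are uniformly Lipschitz in $z$, so it suffices to fix $z$. Put $\eta=\sqrt{s_0(z)}$.

Replacing $\xi_N$ by $\tilde\xi$ changes $\mathcal M^{-1}$ by a matrix whose mean squared Hilbert–Schmidt norm is at most $CN\,\mathbb E|\xi_N-\tilde\xi|^2$. We may thus assume that $\xi_N$ is a fixed, bounded, centred variable of variance $1-t$. The case $t=1$ is then immediate.

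Let $t<1$ and $v=\eta\,\mathrm{Tr}P/N=\eta\,\mathrm{Tr}\,Q/N$. Take the Schur complement at the indices $(i,N+i)$. Apart from $Y_{ii}$, the $i$th row and column of $Y$ are independent of each other and of the minor. The resulting quadratic forms have variance $O(1/N)$, and passing to the minor changes $v$ by $O(1/N)$. The corresponding block of $\mathcal M^{-1}$ is therefore
$$
\begin{pmatrix}\omega&-z\\\bar z&\omega\end{pmatrix}^{-1}+o(1),\qquad\omega=\eta+(1-t)v,
$$
with an error that is small in $L^1$, uniformly in $i$.

Averaging over $i$ gives $v=\omega/(\omega^2+|z|^2)+o(1)$, and hence
$$
1-\frac\eta\omega=\frac{1-t}{\omega^2+|z|^2}+o(1).
$$
The left side increases with $\omega$ and the right side decreases. They agree at $\omega=\sqrt{1-|z|^2}$. So $P_{ii}$ and $Q_{ii}$ converge in $L^1$ to $\omega/\eta=1/t$. ∎

## Appendix C: The Ginibre generating function

Section IV uses the estimate
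$$
\ln\mathbb E\,e^{\mu(N_r(G)-Nr^2)}\sim\sqrt{2N}\,r\,\chi(\mu),\qquad1\lesssim|\mu|\ll N.
$$
For bounded $\mu$ this is the result of [1], proved in [4, 5]. The function $\chi$ is even, and $\chi(\mu)\sim\frac23|\mu|^{3/2}$ at infinity [1].

For $1\ll|\mu|\ll N$, let $a=Nr^2$ and $p_j=\mathbb P(\gamma_j\le a)=\mathbb P(\mathrm{Poisson}(a)\ge j)$. By Kostlan's theorem,
$$
\ln\mathbb E\,e^{\mu(N_r-\lfloor a\rfloor)}=\sum_{a<j\le N}\ln[1+(e^\mu-1)p_j]+\sum_{j\le a}\ln[1+(e^{-\mu}-1)(1-p_j)].
$$

Let $\mu\to+\infty$. The second sum is $O(\sqrt N)$, because there $1-p_j\le2/3$ and $\sum(1-p_j)\le\sqrt a$. In the first sum, put $j=a+v\sqrt{2a\mu}$. Stirling's formula gives $\mu^{-1}\ln p_j\to-v^2$, uniformly for $0\le v\le2$. The corresponding terms equal $\mu[(1-v^2)_++o(1)]$. The terms with $v>2$ contribute $o(\sqrt N)$, since $p_j\le e^{-(j-a)^2/(2j)}$. The total is asymptotic to $\frac23\sqrt{2a}\,\mu^{3/2}$, as required.

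For $\mu\to-\infty$, exchange the roles of the two sums and use $1-p_j\le e^{-(a-j)^2/(2a)}$. ∎
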